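# Selfish Ordering: Stable Drop-off Orders under the Shapley Value in Ride-Sharing and Routing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the passengers of a shared ride leave from one origin and are dropped off in a fixed priority order, the Shapley value of the ride cost can be computed efficiently. The resulting payments depend on the order, so a passenger may gain by asking for a different place in it.

In this paper we let the passengers choose their places. We assume an undirected road network and passengers who care only about their payments, and we call an order *stable* if no passenger can pay less by moving. Stable orders always exist. Our main result is that with $n$ passengers the price of anarchy is $\Theta(n^{2/3})$. Every stable ride is at most $10n^{2/3}$ times as long as the shortest ride, and the exponent is attained in the Euclidean plane.

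We also show that some stable ride is within a factor $O(\log\log n)$ of the shortest one. An order with this guarantee that is stable up to a small additive error can be found in polynomial time. These bounds hold both for one-way rides and for round trips (routing games).

## 1 Introduction

A shuttle that takes several passengers from an airport to their homes needs a drop-off order and a rule for dividing the cost. Levinger, Hazon and Azaria [10] proposed to fix a priority order, to charge every subset of passengers the length of the ride that serves it in that order, and to use the Shapley value of the resulting game. They showed that this value can be computed in polynomial time, both for one-way rides and for round trips.

In their model the order is part of the input. Yet some of the sources of priority that they suggest, such as the order of arrival at the origin, are under the passengers' control. A passenger's payment depends on her place, and thanks to the efficient formula she can check every place in advance. We therefore ask: *if the passengers choose their own places in the order, how long will the ride be?*

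We call an order *stable* if no passenger can lower her payment by moving to another place while the others keep their relative order. The *price of anarchy* is the worst-case ratio between the longest stable ride and the shortest ride. The *price of stability* is the corresponding ratio for the shortest stable ride. Standard arguments bound these by $O(n)$ and $O(\log n)$, respectively. We show that neither bound is tight, and we determine the price of anarchy up to a constant factor.

The answer, $n^{2/3}$, has a simple explanation. Suppose that $m$ passengers share a detour of length $1$. A newcomer who joins them pays about $1/(m+1)$, which is only about $1/m^2$ less than each of them paid before. Two such parties whose destinations are about $1/m^2$ apart therefore have no incentive to merge, even if the vehicle makes a separate detour for each. A route of constant length has room for about $m^2$ such destinations, so $m^3$ passengers can sustain a ride of length $m^2$. We prove that this can happen and that nothing worse can.

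We consider a single vehicle on an undirected road network, with a set of passengers that is already determined. Passengers minimize their payments and are indifferent to their arrival times. Under these assumptions, and for both one-way rides and round trips, our contributions are as follows.

1. The price of anarchy is $\Theta(n^{2/3})$. The upper bound holds in every network (Theorem 1), and the lower bound holds for Euclidean distances in the plane (Theorem 2).
2. The price of stability is $O(\log\log n)$ (Theorem 3). In time polynomial in the input size and $1/\varepsilon$, we can find an order with the same asymptotic guarantee in which no passenger can save more than $\varepsilon$ times the length of the shortest ride (Theorem 4).

## 2 Related Work

Routing games, or fixed-route traveling salesman games, were introduced by Potters, Curiel and Tijs [14]. Derks and Kuipers [5] studied how the choice of route affects whether the core is nonempty. The work closest to ours is that of Levinger et al. [10], whose payment rule we adopt. They also use this rule, applied to a shortest order, as a proxy for the Shapley value of the game without priorities, and compare it with proxies from Aziz et al. [3]. In all of these works the order is given or is chosen centrally. To our knowledge, the game in which the passengers choose it has not been studied.

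Strategic models of ride-sharing have mainly concerned the choice of vehicle or of companions. In Amano et al. [1], passengers on a line choose among taxis and pay the Shapley value of an airport game. In Fielbaum et al. [6], they choose their co-travelers. In Fotakis, Gourvès and Monnot [7], they choose among buses with fixed pick-up orders so as to minimize their own travel distance.

The existence of stable orders follows from the potential of Hart and Mas-Colell [8], whose connection with potential games is well known [12, 16]. In our setting this potential is an integral of the objective of Jaillet's probabilistic traveling salesman problem [9].

In network design with equal cost sharing, the price of anarchy is $n$ and the price of stability is $O(\log n)$ [2]. In undirected networks, the price of stability is constant for broadcast games [4], and Mamageishvili [11] recently proved a bound of $O(\log\log n)$ for multicast games. These theorems do not apply to our game, where the presence of one passenger can raise the payment of another. However, Section 5 adapts Mamageishvili's method of cutting an optimal solution into groups and attaching each group to a random member. Shmoys and Talwar [15] used a related sampling idea for a priori tours.

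## 3 Preliminaries

Let $\delta$ be the shortest-path distance in a connected undirected road network. The passengers $U=\{1,\dots,n\}$ start at the origin $d_0$, and passenger $i$ has destination $d_i$. Destinations may coincide. Every route ends at a dummy stop $*$. We set $\delta(x,*)=0$ for one-way rides and $\delta(x,*)=\delta(x,d_0)$ for round trips, which lets us treat the two cases together.

For an order $\pi$ of $U$ and a set $S\subseteq U$, let $v_\pi(S)$ be the length of the route that starts at $d_0$, visits the destinations of $S$ in the order $\pi$, and ends at $*$. We write $c(\pi)=v_\pi(U)$ and $\mathrm{OPT}=\min_\pi c(\pi)$, and we assume $\mathrm{OPT}>0$. Passenger $i$ pays her Shapley value $\phi_i(\pi)$ in the game $v_\pi$, so $\sum_i\phi_i(\pi)=c(\pi)$.

Let $\pi-i$ be the order obtained by deleting $i$. A *move* of $i$ inserts her at any place in $\pi-i$. The order $\pi$ is *stable* if no move strictly lowers the payment of the passenger who makes it.

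The *detour* to $x$ between stops $l$ and $r$, where $r$ may be $*$, is
$$\Delta(l,x,r)=\delta(l,x)+\delta(x,r)-\delta(l,r).$$

**Observation 1.** *We have $0\le\Delta(l,x,r)\le2\delta(l,x)$, and the detour is $0$ if $x=l$ or $x=r$. Displacing one of the arguments (other than $*$) by a distance $\eta$ changes the detour by at most $2\eta$. Each $v_\pi$ is monotone, and every detour among the stops of the instance is at most $2\,\mathrm{OPT}$.*

*Proof.* The first two sentences follow from $|\delta(x,z)-\delta(y,z)|\le\delta(x,y)$, which also holds for $z=*$. Monotonicity follows because detours are nonnegative. Finally, any two of $d_0,\dots,d_n$ lie on a shortest ride, so they are at distance at most $\mathrm{OPT}$. ∎

For $t\in[0,1]$, let $U_t$ contain each passenger independently with probability $t$. We call the members of $U_t$ *present*, and we regard $d_0$ and $*$ as always present. Let $M_i^\pi(t)$ be the expected detour to $d_i$ between the nearest present stops before and after $i$ in $\pi$. As noted in [10], this detour is the marginal cost of $i$. Generating the random permutation in the Shapley value by independent uniform times in $[0,1]$, as in [13], gives
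$$\phi_i(\pi)=\int_0^1M_i^\pi(t)\,dt.\tag{1}$$

The potential of [8] takes the following form:
$$f_\pi(t)=\mathbb E\,v_\pi(U_t),\qquad \Phi(\pi)=\int_0^1 f_\pi(t)\,\frac{dt}{t}.$$

**Lemma 1.** *A move changes $\Phi$ by exactly the change in the mover's payment. In particular, every minimizer of $\Phi$ is stable.*

*Proof.* We have $f_\pi(t)-f_{\pi-i}(t)=tM_i^\pi(t)$, so $\Phi(\pi)=\Phi(\pi-i)+\phi_i(\pi)$. The first term does not depend on the place of $i$. ∎

Number the passengers according to $\pi$. Integrating the probability that two given stops are consecutive in the route of $U_t$, we obtain
$$\Phi(\pi)=\sum_{q=1}^n\frac{\delta(d_0,d_q)}{q}+\sum_{1\le p<q\le n}\frac{\delta(d_p,d_q)}{(q-p)(q-p+1)}+\sum_{p=1}^n\frac{\delta(d_p,*)}{n+1-p}.\tag{2}$$
Hence $c(\pi)\le2\Phi(\pi)$. Also $f_\pi(t)\le(1-(1-t)^n)c(\pi)$, so $\Phi(\pi)\le H_nc(\pi)$, where $H_n$ is the $n$-th harmonic number. Together these give the standard bound of $2H_n$ on the price of stability.

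A shortest order need not be stable. For example, consider a one-way ride on a line with origin $0$ and destinations $-5$, $1$ and $6$. The order $(-5,1,6)$ has length $16$, and every other order has length at least $17$. The passenger bound for $-5$ pays $\frac13\cdot5+\frac23\cdot10=\frac{50}6$. If she moves to the last place, she pays only $\frac13\cdot5+\frac16\cdot6+\frac12\cdot11=\frac{49}6$.

## 4 The Price of Anarchy

The freedom to move does not in itself prevent very long rides. Suppose that each passenger pays a fixed fraction of $c(\pi)$, as in the Depot Distance rule [3]. Take two destinations $A$ and $B$ and the order $AABBAABB\cdots$. Deleting one passenger does not shorten this ride, so no move shortens it, although its length is $\Omega(n)\cdot\mathrm{OPT}$. In this section we show that the Shapley value does better, and we determine by how much.

### 4.1 An Upper Bound for Every Road Network

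The main step is to show that a small region cannot contain many passengers with high payments. If it did, two of them would be far apart in the order, and one would gain by joining the other.

**Lemma 2.** *Suppose that $\mathrm{OPT}=1$, $\pi$ is stable, and $0<\tau\le2$. Let $A$ be a set of passengers who each pay at least $\tau$ and whose destinations are pairwise at distance at most $\tau^2/16$. Then $|A|<12/\tau+1$.*

*Proof.* Suppose that $|A|\ge12/\tau+1$, and let $i$ be a member of $A$ with the largest payment. At least $6/\tau$ members of $A$ lie on one side of $i$ in $\pi$. Let $j$ be the farthest of them in the order. The number $w$ of passengers strictly between $i$ and $j$ then satisfies $w+1\ge6/\tau$.

Let $M(t)=M_j^{\pi-i}(t)$ and $a=\int_0^1M(t)\,dt$. The detours of $j$ in $\pi$ and in $\pi-i$ differ only if $i$ is present and the $w$ passengers between them are absent. Since detours lie in $[0,2]$,
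$$|a-\phi_j(\pi)|\le2\int_0^1t(1-t)^w\,dt=\frac{2}{(w+1)(w+2)}\le\frac{\tau^2}{16}.\tag{3}$$
In particular, $a\ge\tau-\tau^2/16\ge7\tau/8$.

Among functions with values in $[0,2]$ and integral $a$, the first moment is minimized by the function that equals $2$ on $[0,a/2]$ and $0$ elsewhere. Therefore
$$\int_0^1tM(t)\,dt\ge\frac{a^2}{4}\ge\frac{49\tau^2}{256}.\tag{4}$$

Now move $i$ to the place immediately after $j$. If $j$ is present, the detour of $i$ is at most $2\delta(d_i,d_j)\le\tau^2/8$. If $j$ is absent, then $i$ has the two neighbors that $j$ would have in $\pi-i$, so her expected detour is at most $M(t)+\tau^2/8$. By (1), (3) and (4), her new payment is at most
$$\frac{\tau^2}{8}+\int_0^1(1-t)M(t)\,dt\le\frac{\tau^2}{8}+\phi_j(\pi)+\frac{\tau^2}{16}-\frac{49\tau^2}{256}<\phi_j(\pi)\le\phi_i(\pi).$$
This contradicts stability. ∎

We now cover a shortest ride by small regions.

**Theorem 1.** *In a stable order $\pi$, the $j$-th largest payment is at most $(280/j)^{1/3}\,\mathrm{OPT}$. Consequently, $c(\pi)\le10\,n^{2/3}\,\mathrm{OPT}$.*

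*Proof.* Scale the distances so that $\mathrm{OPT}=1$, and let $\tau$ be the $j$-th largest payment. We have $\tau\le2$, and we may assume $\tau>0$. Cut a shortest ride into $\lceil16/\tau^2\rceil\le20/\tau^2$ pieces of length at most $\tau^2/16$. By Lemma 2, each piece contains at most $12/\tau+1\le14/\tau$ passengers who pay at least $\tau$. Thus $j\le280/\tau^3$. Summing the payments gives
$$c(\pi)\le280^{1/3}\sum_{j=1}^nj^{-1/3}\le\tfrac32\cdot280^{1/3}n^{2/3}\le10n^{2/3}.\qquad∎$$

### 4.2 A Matching Lower Bound in the Plane

Our stable ride zigzags between two vertical segments. Fix an integer $h\ge2$, and let $k=h^2$ and $m=1000h$. The origin is $d_0=(4,0)$. For $q=1,\dots,k$, let
$$x_q=\big(8\,(q\bmod2),\;y_q\big),\qquad y_q=\frac{\sqrt q-\sqrt{k+1-q}}{h}\in[-1,1].$$
*Block $q$* consists of $m$ passengers with destination $x_q$, and the order $\pi$ lists blocks $1,\dots,k$ in turn. Distances are Euclidean. They are all below $9$, so every detour lies in $[0,18]$.

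The heights are spaced more widely near the two ends of the order, where the payments are less uniform. To quantify this, let
$$\rho_q=\frac1{\sqrt q}+\frac1{\sqrt{k+1-q}}\ \ge\ \frac2h.$$
For $p\ne q$ we have
$$\frac{2}{3h^2}\le\frac{\rho_q}{3h}\le|y_p-y_q|\le\frac{2\sqrt{|p-q|}}{h}.\tag{5}$$
The middle inequality holds because $y_q$ is increasing in $q$ and $|\sqrt{a\pm1}-\sqrt a|\ge1/(3\sqrt a)$ for integers $a\ge1$. The last one follows from $|\sqrt a-\sqrt{a'}|\le\sqrt{|a-a'|}$.

Let $N_q(t)$ be the expected detour to $x_q$ between the nearest present stops before and after block $q$. A member of the block has detour $0$ whenever another member is present. Hence every member pays
$$P_q=\int_0^1(1-t)^{m-1}N_q(t)\,dt.$$
We first show that blocks with nearby destinations pay nearly the same amount.

**Lemma 3.** *For all $p\ne q$, $|P_p-P_q|\le0.156\,\delta(x_p,x_q)$.*

*Proof.* Let $s=1-(1-t)^m$ be the probability that a block has a present member. Let $G$ and $G'$ be independent geometric variables on $\{1,2,\dots\}$ with mean $1/s$. The nearest present stop before block $q$ is distributed as $x_{q-G}$, replaced by $d_0$ if $G\ge q$. The nearest one after it is distributed as $x_{q+G'}$, replaced by $*$ if $G'\ge k+1-q$.

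Define the *ideal detour* to be $16$ if $G$ and $G'$ are both odd, and $0$ otherwise. Its expectation $N(t)$ does not depend on $q$. If neither replacement occurs, the ideal detour is obtained from the true one by shifting both neighbors vertically to height $y_q$. By (5) and Observation 1, the two then differ by at most $4(\sqrt G+\sqrt{G'})/h$. If a replacement occurs, they differ by at most $18$. Since $\mathbb E\sqrt G\le1/\sqrt s$,
$$|N_q(t)-N(t)|\le\frac{8}{h\sqrt s}+18(1-s)^{q-1}+18(1-s)^{k-q}.$$

Let $P=\int_0^1(1-t)^{m-1}N(t)\,dt$. Substituting $ds=m(1-t)^{m-1}dt$ gives
$$|P_q-P|\le\frac1m\left(\frac{16}h+\frac{18}q+\frac{18}{k+1-q}\right)\le\frac{26\rho_q}{m}.$$
By (5), both $\rho_p$ and $\rho_q$ are at most $3h\,\delta(x_p,x_q)$. Thus $|P_p-P_q|\le156h\,\delta(x_p,x_q)/m=0.156\,\delta(x_p,x_q)$. ∎

Next we show that joining another block costs more than it saves.

**Lemma 4.** *The order $\pi$ is stable.*

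*Proof.* Suppose that a passenger $i$ of block $p$ is inserted between two consecutive stops of $\pi-i$. If one of these stops belongs to block $p$, she still pays $P_p$.

Otherwise, we claim that one of the two stops belongs to a block $q\ne p$ such that the detour to $x_p$ between the two stops is at least $\eta/2$, where $\eta=\delta(x_p,x_q)$. There are three cases.

- *Both stops belong to one block $q$.* The detour is $2\eta$.
- *The stops belong to two consecutive blocks.* Let $q$ be the one with the same parity as $p$, and let $q'$ be the other. Then $\delta(x_p,x_{q'})\ge8$, while (5) gives
$$\delta(x_q,x_{q'})\le\sqrt{64+4/h^2}\le8+\frac1{4h^2}\le8+\frac\eta2.$$
The detour is thus at least $\eta/2$.
- *One stop is $d_0$ or $*$, and the other belongs to block $q\in\{1,k\}$.* A destination at height $y$ is at distance $\sqrt{16+y^2}$ from $d_0$, and this function is $\frac14$-Lipschitz on $[-1,1]$. The distances from $x_p$ and $x_q$ to $d_0$, and likewise to $*$, therefore differ by at most $\eta/4$. The detour is at least $3\eta/4$.

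We bound the new payment from below by restricting (1) to two disjoint events. The first is that both stops are present. It has probability at least $t^2$, so it contributes at least $\eta/6$.

The second is that all of block $q$ is absent, which has probability $(1-t)^m$. The neighbors of $i$ are then the nearest present stops before and after block $q$ in $\pi-i$. The expected detour to $x_q$ between them is at least $N_q(t)-18t$, since deleting $i$ from $\pi$ matters only when $i$ is present. Replacing $x_q$ by $x_p$ loses at most $2\eta$. Using $N_q\le18$, this event contributes at least
$$\int_0^1(1-t)^m\big(N_q(t)-18t-2\eta\big)\,dt\ \ge\ P_q-\frac{36}{m^2}-\frac{2\eta}{m}\ \ge\ P_q-0.003\,\eta.$$
The last step uses $\eta\ge2/(3h^2)$ and $m=1000h$.

By Lemma 3, the new payment is at least $P_p+(\frac16-0.156-0.003)\eta>P_p$. ∎

**Theorem 2.** *For every $n\ge8000$ there is an instance with $n$ passengers in the Euclidean plane that has a stable order of length $\Omega(n^{2/3})\cdot\mathrm{OPT}$. Hence the price of anarchy is $\Theta(n^{2/3})$.*

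*Proof.* Use the construction above with $h=\lfloor(n/1000)^{1/3}\rfloor$. It has $1000h^3\le n$ passengers. Give the remaining passengers the destination $d_0$ and place them first. They pay nothing, and they do not affect the payment of anyone placed after them.

Suppose that a passenger of block $p$ moves ahead of one of them. Her detour is then either the maximum possible value $2\delta(d_0,x_p)$ for a detour from $d_0$, or the detour she would have immediately before block $1$. So she pays at least as much as she would in that place. By Lemma 4, the order remains stable.

Its length is at least $8(h^2-1)$. A ride that goes up one segment and down the other has length at most $5+2+9+2+5=23$. ∎

The lower bound does not depend on destinations coinciding exactly. For $n=1000h^3$, every move out of a block is strictly worse for the mover, and this remains true after a sufficiently small perturbation of the destinations. Minimizing $\Phi$ over the rearrangements within blocks then gives a stable order.

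## 5 The Price of Stability

An operator may suggest an order and hope that nobody moves. In this section we show that there is always a good order to suggest, and then how to compute one approximately.

### 5.1 Regrouping an Order

Fix a reference order $\sigma$ and let $W=c(\sigma)$. Given an integer $b\ge1$, cut $\sigma$ into consecutive groups with between $b$ and $2b-1$ members each. If $b>n$, use a single group.

Following the idea of [11], choose a uniformly random *representative* from each group, independently, and let $Z$ be the set of representatives. Given any order $\pi$, define a random order $\pi^b$ as follows. List the groups in the order in which their representatives appear in $\pi$, and order each group internally according to $\sigma$. We write $g_b=\mathbb E\,v_\pi(Z)$ and $x^+=\max\{x,0\}$.

**Lemma 5.** *For every $\pi$ and $b$,*
$$\mathbb E\,\Phi(\pi^b)\le\Phi(\pi)-\int_0^1\big(f_\pi(t)-g_b\big)^+\frac{dt}t+2W(1+\ln 2b).$$
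*Moreover, $f_\pi(t)\ge(1-e^{-bt})^2g_b$ if $b\le n$, and $g_b\le W$ if $b>n$.*

*Proof.* Draw $U_t$ independently of $Z$, and let $Z_t\subseteq Z$ consist of the representatives of the groups that meet $U_t$. By symmetry within groups and independence between them, $Z_t$ has the same distribution as the set obtained by keeping one uniformly random member of $U_t$ from each group that $U_t$ meets. The latter is a subset of $U_t$. Monotonicity of $v_\pi$ therefore gives
$$\mathbb E\,v_\pi(Z_t)\le\min\{f_\pi(t),g_b\}.\tag{6}$$

For a group $Q$, let $W_Q$ be the length of the route of $\sigma$ from the first member of $Q$ to the last. Then $\sum_QW_Q\le W$. We extend the route that serves $Z_t$ in the order $\pi$. On reaching the representative of $Q$, travel back along $\sigma$ to the first member of $Q$, forward to the last member, and back to the representative. This adds $2W_Q$. The extended route passes through the destinations of $U_t$ in the order $\pi^b$, so
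$$v_{\pi^b}(U_t)\le v_\pi(Z_t)+2\sum_{Q:\,Q\cap U_t\ne\emptyset}W_Q.$$
A group meets $U_t$ with probability at most $\min\{1,2bt\}$, and $\int_0^1\min\{1,2bt\}\,dt/t=1+\ln2b$. Taking expectations, applying (6) and integrating proves the first claim.

If $b\le n$, each group meets $U_t$ with probability at least $1-e^{-bt}$. Given $Z$, each leg of its route is therefore also a leg of the route of $Z_t$ with probability at least $(1-e^{-bt})^2$. Together with (6), this proves the second claim. If $b>n$, then $Z$ is a single passenger, and $v_\pi(Z)=v_\sigma(Z)\le W$. ∎

### 5.2 A Short Stable Ride

We apply Lemma 5 with group sizes that grow by repeated squaring. Let $\theta_j=2^{-2^j}$ and $b_j=\theta_j^{-4}$ for $j\ge0$, and let $J$ be the least index with $b_J>n$. For $n\ge4$ we have $J+1\le\log_2\log_2n$.

**Lemma 6.** *Let $n\ge4$. If $\mathbb E\,\Phi(\pi^{b_j})\ge\Phi(\pi)-W$ for $j=0,\dots,J$, then $c(\pi)\le70\,W\log_2\log_2n$.*

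*Proof.* The function $f=f_\pi$ is nondecreasing. Restricting the integral in Lemma 5 to $[\theta_j,1]$ gives
$$\big(f(\theta_j)-g_{b_j}\big)\ln\frac1{\theta_j}\le W\Big(3+2\ln2+8\ln\frac1{\theta_j}\Big).$$
Since $\ln(1/\theta_j)\ge\ln2$, it follows that $f(\theta_j)\le g_{b_j}+15W$.

For $j=J$ this yields $f(\theta_J)\le16W$. For $j<J$ we have $b_j\le n$ and $b_j\theta_{j+1}=2^{2^{j+1}}\ge4(j+1)$, so Lemma 5 gives
$$f(\theta_j)\le\big(1-e^{-4(j+1)}\big)^{-2}f(\theta_{j+1})+15W.$$
The product of all these factors is at most $\big(1-2/(e^4-1)\big)^{-1}<1.04$. Hence $f(1/2)=f(\theta_0)\le1.04\cdot16(J+1)W$.

Finally, each leg of the full ride is a leg of the route of $U_{1/2}$ with probability at least $1/4$. Thus $c(\pi)\le4f(1/2)\le70(J+1)W$. ∎

**Theorem 3.** *For $n\ge4$, every minimizer $\pi$ of $\Phi$ is stable and satisfies $c(\pi)\le70\log_2\log_2n\cdot\mathrm{OPT}$.*

*Proof.* Stability follows from Lemma 1. A minimizer satisfies the hypothesis of Lemma 6 for every reference order, and we take $\sigma$ to be a shortest order. ∎

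### 5.3 Efficient Computation

Lemma 6 does not require a global minimizer, so we can meet its hypothesis by local search.

**Theorem 4.** *Given a network with rational edge lengths, $n\ge4$ passengers and $\varepsilon\in(0,1]$, one can deterministically compute, in time polynomial in the input size and $1/\varepsilon$, an order $\pi$ such that $c(\pi)\le140\log_2\log_2n\cdot\mathrm{OPT}$ and no passenger can save more than $\varepsilon\,\mathrm{OPT}$ by moving.*

*Proof.* Let $\sigma$ be a preorder traversal, starting from $d_0$, of a minimum spanning tree on $d_0,\dots,d_n$ under $\delta$. Then $W\le2\,\mathrm{OPT}$. Starting with $\pi=\sigma$, apply the following steps for as long as one of them is possible.

1. If a move saves its passenger more than $\varepsilon W/2$, make it.
2. If $\mathbb E\,\Phi(\pi^{b_j})<\Phi(\pi)-W$ for some $j\le J$, replace $\pi$ by an outcome of $\pi^{b_j}$ whose potential is at most this expectation.

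Each step lowers $\Phi$ by more than $\varepsilon W/2$. Since $\Phi\ge0$ and $\Phi(\sigma)\le H_nW$, there are at most $2H_n/\varepsilon$ steps. At termination no move saves more than $\varepsilon W/2\le\varepsilon\,\mathrm{OPT}$, and Lemma 6 bounds the length.

Step 1 takes polynomial time by Lemma 1 and (2). For Step 2, note that the coefficient of a pair of stops in (2) is determined by the number of passengers between them. Condition on the representatives of the at most two groups that contain these stops. Every other group then lies between the two stops with an explicit probability, independently of the other groups. The distribution of the number of passengers between them is thus obtained by at most $n$ convolutions of distributions on $\{0,\dots,n\}$.

This computes $\mathbb E\,\Phi(\pi^{b_j})$ in polynomial time, also when some representatives are already fixed. We find the required outcome by fixing the representatives one at a time without increasing the conditional expectation. ∎

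## 6 Conclusions

The Shapley value of a prioritized ride gives passengers a reason to care about their priority. We showed that when they may choose it, a stable order exists, although the shortest order need not be stable. On undirected networks, the worst stable ride is longer than the shortest ride by a factor of $\Theta(n^{2/3})$ in the worst case, while some stable ride is always within a factor of $O(\log\log n)$. An operator who cannot impose an order can therefore still gain a great deal by suggesting one.

Several questions remain. We have not determined the price of stability. For one-way rides, our results place it between $17/16$ and $O(\log\log n)$, and it would be interesting to know whether it is bounded. Our lower bound on the price of anarchy uses two dimensions, and we do not know the correct exponent on a line. The complexity of finding an exactly stable order is also open. Finally, it would be natural to allow one-way streets, or passengers who weigh their arrival times against their payments.

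## References

1. Amano, Y., Igarashi, A., Kawase, Y., Makino, K., Ono, H.: Fair ride allocation on a line. arXiv:2007.08045 (2020)
2. Anshelevich, E., Dasgupta, A., Kleinberg, J., Tardos, É., Wexler, T., Roughgarden, T.: The price of stability for network design with fair cost allocation. SIAM Journal on Computing 38, 1602–1623 (2008)
3. Aziz, H., Cahan, C., Gretton, C., Kilby, P., Mattei, N., Walsh, T.: A study of proxies for Shapley allocations of transport costs. Journal of Artificial Intelligence Research 56, 573–611 (2016)
4. Bilò, V., Flammini, M., Moscardelli, L.: The price of stability for undirected broadcast network design with fair cost allocation is constant. In: FOCS (2013)
5. Derks, J., Kuipers, J.: On the core of routing games. International Journal of Game Theory 26, 193–205 (1997)
6. Fielbaum, A., Kucharski, R., Cats, O., Alonso-Mora, J.: How to split the costs among travellers sharing a ride? Aligning system's optimum with users' equilibrium. arXiv:2105.02669 (2021)
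7. Fotakis, D., Gourvès, L., Monnot, J.: Selfish transportation games. In: SOFSEM (2017)
8. Hart, S., Mas-Colell, A.: Potential, value, and consistency. Econometrica 57, 589–614 (1989)
9. Jaillet, P.: A priori solution of a traveling salesman problem in which a random subset of the customers are visited. Operations Research 36, 929–936 (1988)
10. Levinger, C., Hazon, N., Azaria, A.: Fair sharing: The Shapley value for ride-sharing and routing games. arXiv:1909.04713 (2019)
11. Mamageishvili, A.: Random group rerouting in network-design games. arXiv:2612.09624 (2026)
12. Monderer, D., Shapley, L.S.: Potential games. Games and Economic Behavior 14, 124–143 (1996)
13. Owen, G.: Multilinear extensions of games. Management Science 18, 64–79 (1972)
14. Potters, J.A.M., Curiel, I.J., Tijs, S.H.: Traveling salesman games. Mathematical Programming 53, 199–211 (1992)
15. Shmoys, D., Talwar, K.: A constant approximation algorithm for the a priori traveling salesman problem. In: IPCO (2008)
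16. Ui, T.: A Shapley value representation of potential games. Games and Economic Behavior 31, 121–135 (2000)
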